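# Feature Relevancy in Classifier Explanations: A Trichotomy for All Valued Constraint Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feature is relevant to a prediction if it belongs to some subset-minimal set of features that forces the prediction. The complexity of deciding relevancy has so far been studied one family of classifiers at a time. This paper determines it for every family specified by a finite language of cost functions and hard constraints over a finite domain, where constants, equality and auxiliary variables are available. For each language the problem is in P, NP-complete or $\Sigma_2^P$-complete, and an algebraic criterion tells the cases apart. The polynomial case is delicate: relevancy is in P for coset constraints over the symmetric group $S_3$, yet NP-complete for linear equations modulo 4 or 6. The paper then gives two algorithms, based on matroid connectivity and on dynamic programming, which together solve all the polynomial cases.

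## 1 Introduction

An abductive explanation of a prediction is a subset-minimal set of features whose values force that prediction. One instance can have exponentially many explanations, so computing one of them says little about the role of a given feature. Huang, Cooper, Morgado, Planes and Marques-Silva [19] therefore study *feature relevancy*, which asks whether a target feature, perhaps a sensitive one, occurs in some explanation. The problem is in P for decision trees, NP-complete for FBDDs and monotonic classifiers, and $\Sigma_2^P$-complete for DNF formulas [19,20]. The hardness of further families is left open in [19].

Behind these results lies a general question: what makes relevancy tractable? For the task of finding one explanation, Cooper and Marques-Silva [9] answered the analogous question for classifiers that compare a sum of local cost functions with a threshold. There the answer follows from the complexity of minimizing the sum. Relevancy can be hard even when minimization is easy, and so it needs a criterion of its own.

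This paper gives such a criterion. It covers all finite domains and all finite languages of cost functions and hard constraints, with constants, equality and auxiliary variables available. Relevancy is $\Sigma_2^P$-complete on the hard side of the dichotomy for minimization. On the other side it is in P if the language is *layered* (Definition 2), and NP-complete if it is not.

The second boundary separates languages that behave alike for satisfiability. For coset constraints over a nontrivial finite group, satisfiability is always in P. Relevancy is in P if the group has prime order, or is nonabelian and its order is a product of two primes. For every other nontrivial group it is NP-complete. For finite-valued languages, a single cost function that is not a sum of unary functions makes relevancy NP-hard.

Section 2 fixes the notation and the results that are assumed. Section 3 states the trichotomy and proves the membership and hardness results, and Section 4 gives the algorithms. Section 5 applies the criterion to concrete families, Section 6 discusses earlier work, and Section 7 concludes.

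## 2 Preliminaries

**Background.** We use basic notions of universal algebra [14] and of matroid theory [26]. Reductions are polynomial-time many-one. We write $S+i$ and $S-i$ for $S\cup\{i\}$ and $S\setminus\{i\}$.

### 2.1 Classification Problems

Let $D$ be a finite set with at least two elements. A *cost function* is a map $\gamma:D^r\to\mathbb Q\cup\{\infty\}$. The relation $\mathrm{Feas}(\gamma)$ consists of the tuples of finite cost, and $\mathrm{Opt}(\gamma)$ consists of those of least finite cost. A relation is identified with the function that is $0$ on it and $\infty$ elsewhere.

A *language* $\Gamma$ is a finite set of cost functions that includes equality and the unary relations $\{a\}$ for $a\in D$. After scaling, all finite costs are integers. A *$\Gamma$-model* on the features $1,\dots,m$ is an expression
$$F(x_1,\dots,x_m)=\min_{\mathbf y}\sum_j\gamma_j(\mathbf z_j),$$
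where $\gamma_j\in\Gamma$ and each $\mathbf z_j$ is a tuple of features $x_i$ and auxiliary variables from $\mathbf y$. Terms may be repeated, so weights are written in unary.

Given an integer threshold $\vartheta$, the model predicts class 1 at $\mathbf x$ if $F(\mathbf x)>\vartheta$, and we explain predictions of class 1. More generally, $\{\mathbf x:F(\mathbf x)\le\vartheta\}$ can be an encoding of the points at which some classifier departs from the prediction being explained. For models built from relations only, we take $\vartheta=0$.

### 2.2 Formal Explainability

Fix a point $\mathbf v\in D^m$. To *pin* feature $i$ is to impose $x_i=v_i$. For a set $S$ of features, let
$$f(S)=\min\{F(\mathbf x): x_i=v_i\text{ for all }i\in S\}.$$
The function $f$ is monotone. The set $S$ is *feasible* if $f(S)<\infty$. An *abductive explanation* (AXp) is a subset-minimal $S$ with $f(S)>\vartheta$.

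A feature is *relevant* if it lies in some AXp, and *necessary* if it lies in all of them. As observed in [19], feature $t$ is relevant iff some set $S\not\ni t$ satisfies
$$f(S)\le\vartheta<f(S+t).\tag{1}$$
We call such an $S$ a *witness*. The problem $\mathrm{FRP}(\Gamma)$ asks, given $F,\vartheta,\mathbf v$ and $t$, whether a witness exists.

*Example 1.* Over $\mathbb Z_3$, let $F$ be the system $x_1+x_2+x_3=0$, $x_3=x_4$, $x_5=x_6$, and let $\mathbf v=(1,0,0,0,2,2)$. The AXp's are $\{1,2,3\}$ and $\{1,2,4\}$. Features 5 and 6 are irrelevant.

*Example 2.* Over $\{0,1\}$, let $F$ be $2x_1+x_3$ subject to $x_1=x_2$, and let $\mathbf v=(1,1,1)$. For $\vartheta=1$ the AXp's are $\{1\}$ and $\{2\}$. For $\vartheta=2$ they are $\{1,3\}$ and $\{2,3\}$.

### 2.3 Algebraic Tools

**Sorts and relations.** Let $\mathbf A$ be the algebra on $D$ whose operations are the common polymorphisms of the relations $\mathrm{Feas}(\gamma)$, $\gamma\in\Gamma$. It is idempotent. A *subdomain* is a nonempty subalgebra of $\mathbf A$. A *sort* is a quotient of a nonempty subalgebra of a finite power of $\mathbf A$. By idempotence, singletons and congruence blocks of a sort are subalgebras. The least and greatest congruences are denoted by $0$ and $1$.

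We write $R\le B_1\times\dots\times B_n$, and call $R$ *compatible*, if $R$ is a subalgebra of this product of sorts. It is *subdirect* if it projects onto each factor, and *full* if it is the whole product.

A binary relation is viewed as a bipartite graph between its two projections, and it is *linked* if this graph is connected. The components of a compatible binary relation are compatible. They induce congruences on the two sides, with isomorphic quotients.

**Costs.** A function on a product of sorts is *definable* if its pull-back to tuples over $D$ is computed, up to an integer constant, by a model over $\Gamma\cup\{\mathrm{Feas}(\gamma):\gamma\in\Gamma\}$. All compatible relations are definable [16], and the feasible set of a definable function is compatible. Definable functions are closed under sums, minimization over variables, and fixing variables.

A *cost* on a sort $B$ is a definable function $u:B\to\mathbb Z$ with minimum $0$. An element $a$ is *costly in $B$* if $u(a)>0$ for some cost $u$ on $B$. A cost can be *pushed* to a quotient by minimizing it over each block. A function is *separable* if it has the form $u(x)+u'(y)$.

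**Known results.** We call $\Gamma$ *Taylor* if the relations $\mathrm{Opt}(G)$, for $G$ definable over $D$, have a common Taylor polymorphism. Equivalently [3], they have a common polymorphism of arity at least 2 that is invariant under cyclic shifts of its arguments.

**Fact A.** If $\Gamma$ is Taylor, then $\Gamma$-models can be minimized in polynomial time ([5,23,24,30] together with [28, Lemma 2.9]). Otherwise there are $B\subseteq D$ and a surjection $B\to\{0,1\}$ under which the preimage of every Boolean relation has a primitive positive definition from the relations $\mathrm{Opt}(G)$ [6,16].

We call $\mathbf A$ *modular* if it generates a congruence modular variety.

**Fact B** [17]. $\mathbf A$ is modular iff every algebra in its variety has the following *shifting property*. If congruences satisfy $\alpha\wedge\beta\le\gamma$, and $a\,\alpha\,b$, $c\,\alpha\,d$, $a\,\beta\,c$, $b\,\beta\,d$ and $c\,\gamma\,d$, then $a\,\gamma\,b$.

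**Fact C** [2,22]. If $\mathbf A$ is modular then, since $\Gamma$ is finite, $\mathbf A$ has an operation $P$ of arity $k+3$, for some $k\ge2$, with
$$P(x,x,y;\,z,y,\dots,y)=y,\qquad P(y,x,x;\,y,\dots,z,\dots,y)=y .$$
In the second identity, $z$ may occupy any of the last $k-1$ positions.

**Fact D** [14]. If $\mathbf A$ is modular, the commutator of congruences has the following properties on every sort.

1. It is symmetric, satisfies $[\alpha,\beta]\le\alpha\wedge\beta$, distributes over joins, and commutes with taking images under surjective homomorphisms.
2. If $[\alpha,\alpha]=0$, then $\alpha$ permutes with every congruence.
3. If $[1,\mu]=0$ on $B$, then the diagonal is a block of a congruence of the algebra $\mu\le B^2$.
4. An *abelian* sort, meaning one with $[1,1]=0$, is affine. By idempotence, any of its elements can serve as the zero of an abelian group whose addition is a compatible relation.

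## 3 Feature Relevancy: Theory

### 3.1 Defining Layered Languages

**Definition 1 (Port).** Let $a$ be costly in a subdomain $C$. A congruence $\rho$ of $C$ is a *port* of $(C,a)$ if

- (a) $a/\rho$ is costly in $C/\rho$; or
- (b) there are a homomorphism $\pi$ from a subdomain $C'$ onto $C/\rho$, and a costly $b\in C'$, with $\pi(b)\ne a/\rho$.

Informally, a port is a channel through which two costly pins can share a cost or contradict each other. The congruence $1$ is never a port.

**Definition 2 (Layered language).** $\Gamma$ is *layered* if the following conditions hold, where $C,C',C_1,C_2$ range over subdomains.

- **(H1)** $\mathbf A$ is modular.
- **(H2)** No $C$ has congruences $\nu<\mu<1$ with $[1,\mu]\le\nu$.
- **(H3)** Let $h_1:C_1\to M$ and $h_2:C_2\to M$ be homomorphisms onto a simple abelian algebra. Every subdirect $R\le C_1\times C_2$ that they map onto $M^2$ is full.
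- **(S1)** Every definable function $C\times C'\to\mathbb Z$ is separable.
- **(S2)** Every linked subdirect $R\le C\times C'$ contains all pairs of costly elements.
- **(S3)** If $C$ has a costly element, then it has no nontrivial abelian quotient.
- **(S4)** If $a$ is costly in $C$, then the join of two ports of $(C,a)$ is a port of $(C,a)$.

Conditions (H1)–(H3) depend only on the hard constraints. If $\Gamma$ consists of relations, then (S1)–(S4) hold trivially.

**Theorem 3 (Trichotomy).** Let $\Gamma$ be a language over a finite domain.

1. If $\Gamma$ is not Taylor, then $\mathrm{FRP}(\Gamma)$ is $\Sigma_2^P$-complete.
2. If $\Gamma$ is Taylor and not layered, then $\mathrm{FRP}(\Gamma)$ is NP-complete.
3. If $\Gamma$ is Taylor and layered, then $\mathrm{FRP}(\Gamma)$ is in P.

Parts 1 and 2 are proved in this section, and part 3 in Section 4.

### 3.2 Feature Relevancy: Membership Results

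**Proposition 4.** $\mathrm{FRP}(\Gamma)$ is in $\Sigma_2^P$, and it is in NP if $\Gamma$ is Taylor.

*Proof.* As in [19], guess a witness. The first inequality of (1) is an NP condition and the second is a coNP condition. If $\Gamma$ is Taylor, both can be checked in polynomial time by Fact A. ∎

### 3.3 Feature Relevancy: Hardness Results for Hard Constraints

**Lemma 5.** Let $\Gamma'$ be obtained from $\Gamma$ by adding finitely many functions of the form $G$ or $\mathrm{Opt}(G)$, with $G$ definable. Then $\mathrm{FRP}(\Gamma')$ reduces to $\mathrm{FRP}(\Gamma)$.

*Proof.* We eliminate the new functions one at a time, preserving the set $\{\mathbf x:F(\mathbf x)\le\vartheta\}$. The finite values of a model are polynomially bounded, so we may assume that $\vartheta$ is too. Additive constants are absorbed into $\vartheta$.

A term $\mathrm{Opt}(G)$ is replaced by enough copies of $G-\min G$ for any violation to exceed the threshold. A definable function is replaced by its definition, with fresh auxiliary variables.

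Finally, suppose that $\mathrm{Feas}(\gamma)$ occurs $n$ times, and let $K$ be the largest finite value of $\gamma-\min\gamma$. Replace each occurrence by $\gamma-\min\gamma$, repeat every other term $nK+1$ times, and use the threshold $(nK+1)\vartheta+nK$. ∎

A reduction may therefore use any fixed finite collection of definable functions, with auxiliary variables of any fixed sorts. Features must still range over subsets of $D$.

**Proposition 6.** If $\Gamma$ is not Taylor, then $\mathrm{FRP}(\Gamma)$ is $\Sigma_2^P$-hard.

*Proof.* Relevancy for DNF classifiers is $\Sigma_2^P$-hard [20]. Given such a classifier and an instance, encode the points that receive the other class by clauses of length at most 3, using auxiliary variables. Replace each clause by its preimage under the surjection of Fact A, and each $v_i$ by one of its preimages. The AXp's are unchanged, and Lemma 5 applies. ∎

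We now show that the failure of any condition of Definition 2 gives NP-hardness. In each case we may assume the conditions listed before it.

**Proposition 7.** If (H1) fails, then $\mathrm{FRP}(\Gamma)$ is NP-hard.

*Proof.* We construct a constraint that a single pin can switch on. Let $B\le\mathbf A^n$ be the free algebra on two generators $\mathsf x,\mathsf y$. Let $E\le B^3$ be generated by
$$(\mathsf x,\mathsf x,\mathsf x),\ (\mathsf x,\mathsf y,\mathsf y),\ (\mathsf y,\mathsf x,\mathsf x),\ (\mathsf y,\mathsf y,\mathsf y),\ (\mathsf y,\mathsf x,\mathsf y),\ (\mathsf y,\mathsf y,\mathsf x).$$
For $z\in B$, put $E_z=\{(y,y'):(z,y,y')\in E\}$. Each $E_z$ is symmetric. It is also reflexive on $B$, by idempotence and the first four generators.

We claim that $(\mathsf x,\mathsf y)$ is not in the transitive closure of $E_{\mathsf x}$. Otherwise there are terms $t_1,\dots,t_s$ satisfying the identities
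$$t_i(x,x,y,y,y,y)=x,\qquad t_i(x,y,x,y,y,x)=t_{i+1}(x,y,x,y,x,y),$$
$$t_1(x,y,x,y,x,y)=x,\qquad t_s(x,y,x,y,y,x)=y .$$
Under the hypotheses of the shifting property, put $p_i=t_i(a,b,c,d,c,d)$ and $q_i=t_i(a,b,c,d,d,c)$. Then $p_i\,\gamma\,q_i$. The identities place $(a,p_1)$, $(q_i,p_{i+1})$ and $(q_s,b)$ in $\alpha\wedge\beta$. Hence $a\,\gamma\,b$, and $\mathbf A$ is modular by Fact B. This contradiction proves the claim.

Let $B_i$ consist of the elements of $B$ that agree with $\mathsf x$ on the first $i$ coordinates. Let $\varepsilon_i$ be the transitive closure of $\bigcup_{z\in B_i}E_z$. Since $(\mathsf x,\mathsf y)\in\varepsilon_0\setminus\varepsilon_n$, there are $i$, $z\in B_{i-1}$ and $(c,d)\in E_z\setminus\varepsilon_i$. Define the compatible relation
$$E'=\{(z'_i,y,y'):z'\in B_{i-1},\ (y,y')\in E_{z'}\},$$
whose first coordinate lies in $D$. Put $a=\mathsf x_i$ and $b=z_i$. Then $E'_a$ is reflexive and contained in $\varepsilon_i$, whereas $E'_b\supseteq\{c,d\}^2$.

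Let $\psi$ be a monotone Boolean formula over the features. Represent it as a series-parallel network with edges labeled by features. Use one auxiliary variable of sort $B$ per vertex, and fix the two terminals to $c$ and $d$. Impose $E'(x_j,y,y')$ on each edge $yy'$ labeled $j$, and let $\mathbf v=(a,\dots,a)$.

If the edges with labels in $S$ connect the terminals, then $S$ is infeasible, because $(c,d)\notin\varepsilon_i$. Otherwise, assign $c$ to the vertices reachable from the first terminal along these edges, $d$ to the other vertices, and $b$ to the unpinned features. This satisfies every constraint. So $S$ is infeasible iff it satisfies $\psi$.

It remains to use the monotone formula of [19]. Given a CNF $\varphi$, introduce a feature for each literal and a target $t$. Let $\psi$ say that $S$ contains two complementary literals, or that it contains $t$ and a literal of each clause. A witness for $t$ exists iff $\varphi$ is satisfiable. ∎

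**Lemma 8.** Assume (H1). Let $Q\le B\times M$ be subdirect, with $M$ simple and abelian. Then $Q$ is full or is the graph of a homomorphism $B\to M$.

*Proof.* Let $\eta_B,\eta_M$ be the kernels of the two projections of $Q$. Since $M$ is abelian, $[\eta_B,\eta_B]\le\eta_B\wedge\eta_M=0$, so the kernels permute. Since $\eta_M$ is maximal, either $\eta_B\circ\eta_M=1$ or $\eta_B\le\eta_M$. ∎

**Proposition 9.** If (H1) holds and (H2) or (H3) fails, then $\mathrm{FRP}(\Gamma)$ is NP-hard.

*Proof.* Let $\varphi$ be a CNF. Call each literal occurrence of $\varphi$ an *owner*. Each occurrence will own a set of features, and one further owner owns only the target $t$. Each owner $o$ has an output $w_o$ in a nontrivial abelian sort $M$. We will construct constraints with the following properties, where a set is *admissible* if it is feasible for these constraints.

1. The output of an owner whose features are all pinned is $0$.
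2. Admissibility does not depend on $t$. Under an admissible set, the outputs of the owners that are not fully pinned can take arbitrary values simultaneously.
3. A collection of occurrences is fully pinned by some admissible set iff it contains no complementary pair.

Given these constraints, require that all outputs within a clause $c$ equal a common value $w_c$. Require also that $w_t+\sum_cw_c$ equal a fixed nonzero element. An admissible $S$ is now infeasible iff it contains $t$ and fully pins an occurrence in every clause. Hence $t$ is relevant iff $\varphi$ is satisfiable.

*Suppose that (H2) fails* for $C,\nu,\mu$. Let $N\le(C/\nu)^2$ be the algebra of pairs in $\mu/\nu$, with projection kernels $\eta_1,\eta_2$. By Fact D, some congruence $\Delta$ of $N$ has the diagonal as a block. Then $\eta_i\vee\Delta=1$, and so $[1,1]\le\Delta\vee[\eta_1,\eta_2]=\Delta$. Thus $M=N/\Delta$ is abelian, and it is nontrivial because $\nu<\mu$. Take the diagonal as its zero.

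The second projection maps $[\eta_1,\eta_1]$ into $[\mu/\nu,\mu/\nu]=0$. Hence $[\eta_1,\eta_1]\le\eta_1\wedge\eta_2=0$, and likewise for $\eta_2$. It follows that $\eta_i\circ\Delta=1$. The natural homomorphism $\delta:\mu\to M$ therefore satisfies $\delta(x,x)=0$, and both $\delta(x,\cdot)$ and $\delta(\cdot,x)$ map $x/\mu$ onto $M$.

Choose $a,b\in C$ in different $\mu$-blocks. Each occurrence owns two features $x,x'$ and has output $\delta(x,x')$. Both features have the value $a$ in $\mathbf v$ if the occurrence is positive, and the value $b$ if it is negative. All features belonging to the same variable of $\varphi$ are required to be $\mu$-related. The target ranges over $a/\mu$, has value $a$, and has output $\delta(a,x_t)$. A set is admissible iff no variable has pinned features of both signs, and properties 1–3 follow.

*Suppose that (H3) fails* for $h_1,h_2,R$. We first arrange the following property:

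$(\ast)$ every element on either side of $R$ has neighbors with every possible image in $M$.

By Lemma 8, the relation $\{(x,h_2(y)):(x,y)\in R\}$ is full or is the graph of a homomorphism $h':C_1\to M$. In the second case, $(h_1,h')$ maps $C_1$ onto $M^2$. We then replace $(C_2,h_2,R)$ by $(C_1,h_1,\ker h')$, which is not full and satisfies $(\ast)$. The other side is treated symmetrically. If neither replacement applies, then $(\ast)$ already holds.

Choose $(a_1,a_2)\in(C_1\times C_2)\setminus R$. For each pair of complementary occurrences, create features $x\in C_1$ and $x'\in C_2$ with values $a_1,a_2$. Give one to each of the two occurrences, and impose $R(x,x')$. The target ranges over $C_1$ and has value $a_1$. The output of an owner is the sum of the differences $h_i(x)-h_i(a_i)$ over its features, with $i$ indicating the side. A set is admissible iff it contains no pair $x,x'$. Properties 1 and 3 are immediate, and property 2 follows from $(\ast)$. ∎

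### 3.4 Feature Relevancy: Hardness Results for Cost Functions

The *exact value problem* asks, given $F$, $\mathbf v$ and an integer $c$, whether $f(S)=c$ for some $S$.

**Lemma 10.** If some subdomain has a costly element, then the exact value problem reduces to $\mathrm{FRP}(\Gamma)$.

*Proof.* Let $u(a)=w>0$. Use the model $wF+u(x_t)$, where $t$ is a new feature with $v_t=a$, and the threshold $wc$. Condition (1) becomes $f(S)=c$. ∎

Three of the reductions below start from the NP-complete *biclique* problem [15]. It asks whether a bipartite graph with sides $L,L'$ contains $K_{\ell,\ell}$, where $\ell$ is part of the input.

**Proposition 11.** If (S1) fails, then $\mathrm{FRP}(\Gamma)$ is NP-hard.

*Proof.* Let $G:C\times C'\to\mathbb Z$ be definable and not separable. Adding the columns $G(\cdot,y)$ with rapidly increasing weights gives a cost $u$ on $C$ that takes equal values only on equal rows. Define $u'$ on $C'$ symmetrically, and let $u(p)=u'(q)=0$. Since $G$ is not separable, there are $a,b$ with
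$$d=G(a,b)-G(a,q)-G(p,b)+G(p,q)\ne0 .$$
In particular, $u(a)>0$ and $u'(b)>0$.

Given a bipartite graph, create a feature $x$ with value $a$ and cost $Nu(x)$ for each vertex of $L$. Create a feature $x'$ with value $b$ and cost $N'u'(x')$ for each vertex of $L'$. Add $G(x,x')$ for each edge, and $G(x,q)+G(p,x')$ for each non-edge between the sides.

For polynomially large $N$ and $N'$, the unpinned features minimize $u$ or $u'$, and so they behave like $p$ or $q$. Suppose that $S$ has $s$ vertices in $L$ and $s'$ in $L'$, and spans $e$ edges. Then
$$f(S)=c_0+de+(Nu(a)+c_1)s+(N'u'(b)+c_2)s',$$
where the $c_i$ are explicit constants of size $O(|L||L'|)$ that do not depend on $S,N,N'$. For suitable polynomial $N\ll N'$, this value determines $(e,s,s')$. The triple $(\ell^2,\ell,\ell)$ occurs iff the graph contains $K_{\ell,\ell}$. Now apply Lemma 10. ∎

The next lemma is also the main tool of Section 4. Write $G(a,*)=\min_yG(a,y)$ and $G(*,b)=\min_xG(x,b)$.

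**Lemma 12.** Assume (S1). Then (S1) holds for all sorts, and so do the following statements.

- (i) Let $R\le B\times B'$ be subdirect and linked, and let $u$ be a cost on $B'$. Every $b\in B'$ has a *substitute*, that is, an element $b^*$ with $u(b^*)=0$ that is adjacent to all neighbors of $b$.
- (ii) Let $G$ be a definable binary function whose feasible set is linked. Every feasible pair $(a,b)$ satisfies $G(a,b)+\min G=G(a,*)+G(*,b)$.

*Proof.* Suppose that a definable $G:B\times B'\to\mathbb Z$ is not separable. Pull it back so that $B\le\mathbf A^n$, and shrink $B$ to a minimal subalgebra on which $G$ is not separable. Choose a coordinate that is not constant on $B$. Within each fiber over this coordinate the rows of $G$ differ by constants, so their minimum is one of them. Minimizing over the fibers thus gives a nonseparable function whose first sort is a subdomain. Doing the same on the other side contradicts (S1).

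Now let $G$ be any definable binary function, and let $N(b)\neq\emptyset$ be the set of neighbors of $b$ in its feasible set. Put $n=|N(b)|$ and
$$H(x_1,\dots,x_n)=\min_y\sum_iG(x_i,y).$$
This function is finite on $N(b)^n$. Applying (S1) to each variable against the others shows that it is a sum of unary functions there. It is symmetric, and $H(x,\dots,x)=nG(x,*)$. Hence $H=\sum_iG(x_i,*)$.

Letting the $x_i$ list $N(b)$, we obtain $b'$ with $G(x,b')=G(x,*)$ for all $x\in N(b)$. In particular, $N(b')\supseteq N(b)$. Repeating this until the neighborhood stops growing gives $b^*$ with
$$N(b^*)\supseteq N(b),\qquad G(x,b^*)=G(x,*)\quad\text{for all }x\in N(b^*).\tag{2}$$

For (i), take $G=R+u(y)$. By (2), the function $G(\cdot,*)$ equals $u(b^*)$ throughout $N(b)$. Since $R$ is connected, $G(\cdot,*)$ is constant, and so it is $0$. Thus $u(b^*)=0$.

For (ii), take $b^*$ as in (2), and take $a^*$ symmetrically. The four pairs in $\{a,a^*\}\times\{b,b^*\}$ are feasible. By idempotence, so is the product of the subalgebras generated by $\{a,a^*\}$ and by $\{b,b^*\}$. On this product, (S1) gives
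$$G(a,b)+G(a^*,b^*)=G(a,b^*)+G(a^*,b)=G(a,*)+G(*,b).$$
By (i), $a^*$ has a neighbor $c$ with $G(*,c)=\min G$. The choice of $a^*$ gives $G(a^*,c)=\min G$. Hence $G(a^*,b^*)=G(a^*,*)=\min G$. ∎

We also use the following construction. Let $R$ be compatible, subdirect and linked, and let $(a,b)\notin R$ be a pair at distance $d\ge3$. The pairs at distance at most $d-2$ form a compatible relation $T=R\circ R^{-1}\circ\dots\circ R$ that contains $R$. In $T$, the distance from $a$ to $b$ is exactly 3. We call $T$ the *shortening* of $R$ at $(a,b)$.

**Proposition 13.** If (H1) and (S1) hold and (S2) or (S3) fails, then $\mathrm{FRP}(\Gamma)$ is NP-hard.

*Proof.* Suppose that (S2) fails at $(a,b)$, with costs $u(a)>0$ and $u'(b)>0$. The shortening $T$ contains a path $a,q,p,b$. Replacing first $q$ and then $p$ by a substitute, we may assume that $u(p)=u'(q)=0$.

Given a bipartite graph, create features with values $a,b$ and costs $u,Nu'$ for the vertices of $L,L'$ respectively. Impose $T$ on each non-edge between the sides. The feasible sets are exactly the bicliques, because unpinned features can take the values $p$ and $q$. A biclique with $s$ and $s'$ vertices on the two sides has value $su(a)+Ns'u'(b)$. For $N>|L|u(a)$ this determines $(s,s')$, and Lemma 10 applies.

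Suppose that (S3) fails. Let $u(a)>0$ on $C$, and let $h$ map $C$ onto a nontrivial abelian $M$, with zero $h(a)$. Push $u$ to a cost $\bar u$ on $M$. By Lemma 12, $\bar u(x+y)$ is separable, so $\bar u-\bar u(0)$ is a group homomorphism $M\to\mathbb Z$. Since $M$ is finite, $\bar u$ is constant, and hence $\bar u=0$.

Take a system of linear equations over $M$, with its unknowns as auxiliary variables. For each equation, create a feature $x$ with value $a$ and cost $u$, and require $h(x)$ to equal the difference of the two sides. A set $S$ is feasible iff its equations are simultaneously satisfiable, and then $f(S)=|S|u(a)$. Deciding whether a given number of equations can be satisfied is NP-hard over every nontrivial finite abelian group [18]. ∎

**Proposition 14.** If (S1) and (S2) hold and (S4) fails, then $\mathrm{FRP}(\Gamma)$ is NP-hard.

*Proof.* Let $\rho,\sigma$ be ports of $(C,a)$ whose join $\tau$ is not a port. We first restrict to the block $B=a/\tau$.

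Since $\tau$ is not of type (a), every cost on $C$ vanishes somewhere in $B$. So $a$ is costly in $B$, and a port of type (a) below $\tau$ remains one. Suppose that $\rho$ is of type (b), via $\pi$ and $b$. Since $\tau$ is not of type (b), we have $\pi(b)\subseteq B$. A cost that is positive at $b$ can be pushed to $C/\tau$, where it must vanish at $B$. Thus $b$ is costly in $\pi^{-1}(B/\rho)$, and $\rho$ remains of type (b). The same applies to $\sigma$.

We may therefore assume that $\rho\vee\sigma=1$. The image $H$ of $C$ in $C/\rho\times C/\sigma$ is then subdirect and linked.

*Case 1: some costly vertex of $H$ has two neighbors.* By symmetry, let $Z\in C/\rho$ have cost $u(Z)>0$ and neighbors $W_0\ne W_1$. Given a CNF, create an auxiliary variable $z_c\in C/\rho$ with cost $u$ for each clause $c$. Create an auxiliary variable $y_p\in C/\sigma$ for each propositional variable $p$. For each occurrence of $p$ in $c$, create a feature $x\in C$ with the constraints $x/\rho=z_c$ and $x/\sigma=y_p$. Its value lies in $Z\cap W_1$ or $Z\cap W_0$, according to the sign of the occurrence.

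A set is feasible iff it contains no complementary occurrences. Its value is then $u(Z)$ times the number of clauses that it meets, since the remaining $z_c$ can take a substitute of $Z$. So satisfiability reduces to the exact value problem.

*Case 2: every costly vertex of $H$ has one neighbor.* Put $X=a/\rho$ and $Y=a/\sigma$. We claim that $X$ has a neighbor $Y'\ne Y$. If $\sigma$ is of type (a), take a substitute of $Y$. If $\sigma$ is of type (b), via $\pi':C''\to C/\sigma$ and $b'$, take $Y'=\pi'(b')$. This is adjacent to $X$ by (S2), applied to the pull-back of $H$ to $C\times C''$. Similarly, $Y$ has a neighbor $X'\ne X$.

It follows that neither $X$ nor $Y$ is costly. Both ports are therefore of type (b), with $X'=\pi(b)$ and $Y'=\pi'(b')$. By (S2) again, $X'$ and $Y'$ are adjacent. So none of the four vertices is costly.

Choose costs $u,u',u''$ that are positive at $a,b,b'$ respectively. Lemma 12(ii), applied to $(Z,W)\mapsto\min_{Z\cap W}u$, shows that $u$ has a zero in each of $X\cap Y$, $X\cap Y'$, $X'\cap Y$ and $X'\cap Y'$. Also, $u'$ has a zero in $\pi^{-1}(X)$, and $u''$ has one in $\pi'^{-1}(Y)$.

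Given a bipartite graph, create the following features:

- for each $i\in L$, a feature $x_i\in C'$ with value $b$ and cost $Nu'$;
- for each $j\in L'$, a feature $x_j\in C''$ with value $b'$ and cost $N'u''$;
- for each edge $ij$, a feature $x_{ij}\in C$ with value $a$ and cost $u$, constrained by $x_{ij}/\rho=\pi(x_i)$ and $x_{ij}/\sigma=\pi'(x_j)$.

A set that contains an edge and one of its endpoints is infeasible. For any other set, place the unpinned vertices over $X$ and $Y$. All unpinned features can then have cost zero. Thus, for polynomial $N\ll N'$ with $N$ large, $f(S)$ encodes the numbers of pinned edges, pinned vertices of $L$, and pinned vertices of $L'$. The triple $(\ell^2,|L|-\ell,|L'|-\ell)$ occurs iff the graph contains $K_{\ell,\ell}$. In both cases, Lemma 10 completes the proof. ∎

This proves parts 1 and 2 of Theorem 3.

## 4 Feature Relevancy: Algorithms

Throughout this section, $\Gamma$ is Taylor and layered. A witness $S$ has either $f(S+t)=\infty$ or $f(S+t)<\infty$, and we give one algorithm for each kind. We assume that $f(\emptyset)<\infty$, since otherwise there is no witness.

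For a feasible set $J$, let $R^J$ be the set of feasible points that agree with $\mathbf v$ on $J$. Let $C_i^J$ be its projection onto feature $i$, and write $C_i=C_i^\emptyset$. A notion taken *under $J$* refers to the model in which $J$ is pinned. By Fact A, the values of $f$ and the subdomains $C_i^J$ can be computed in polynomial time.

The first lemma says that a pin that costs nothing continues to cost nothing. It holds for every definable $F$, with variables of any sorts.

**Lemma 15.** If $f(S+i)=f(S)$, $S\subseteq S'$, and $S'+i$ is feasible, then $f(S'+i)=f(S')$.

*Proof.* By induction we may take $S'=S+j$. Pin $S$, minimize over all variables except $x_i,x_j$, and restrict to the component of $(v_i,v_j)$ in the feasible set. The resulting function has minimum $f(S)$, because $f(S+i)=f(S)$. Lemma 12(ii) gives $f(S'+i)+f(S)=f(S+i)+f(S')$. ∎

### 4.1 Relevancy through Hard Constraints

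The algorithm rests on the fact that a large minimal infeasible set becomes linear after a bounded number of pins. The next proof follows the analysis of critical relations by Kearnes and Szendrei [22]. Let $k$ be as in Fact C.

**Lemma 16.** Let $R\le\prod_{i\in X}C_i$ be a subdirect product of subdomains, with $|X|\ge k$. Suppose that $\mathbf v\notin R$, and that for each $i$ some $\mathbf v^i\in R$ differs from $\mathbf v$ only at $i$. Then at least one of the following holds.

- (a) No projection of $R$ onto two coordinates is linked.
- (b) There are homomorphisms $h_i$ from the $C_i$ onto simple abelian algebras such that $h(\mathbf v)\notin h(R)$, where $h$ acts coordinatewise.

*Proof.* Extend $R$ to a maximal $Q\le\prod C_i$ that omits $\mathbf v$. Fix $i$, and write tuples as $(x,\mathbf y)$ with $x$ the $i$-th entry. Let $\mathbf v=(v_i,\mathbf w)$. We claim that $(x,\mathbf y),(x',\mathbf y),(x',\mathbf y')\in Q$ implies $(x,\mathbf y')\in Q$.

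Otherwise, by maximality, some term whose other arguments are fixed in $Q$ maps $(x,\mathbf y')$ to $\mathbf v$. It maps the three given tuples to tuples $(v_i,\mathbf y'')$, $(x'',\mathbf y'')$ and $(x'',\mathbf w)$ of $Q$. For distinct $j_2,\dots,j_k\in X-i$, Fact C gives
$$P\big((x'',\mathbf w),(x'',\mathbf y''),(v_i,\mathbf y'');\ \mathbf v^i,\mathbf v^{j_2},\dots,\mathbf v^{j_k}\big)=\mathbf v .$$
This contradicts $\mathbf v\notin Q$, and proves the claim.

By the claim, having a common completion $\mathbf y$ in $Q$ is a congruence $\nu_i$ of $C_i$, and $Q$ is a union of products of blocks of these congruences. Let $\bar Q$ be the image of $Q$ in $\prod C_i/\nu_i$, with projection kernels $\eta_i$. It omits the image of $\mathbf v$, and each of its coordinates is determined by the others.

Let $\mu_i>0$ be the congruence of $C_i/\nu_i$ generated by the $i$-th entries of $\mathbf v$ and $\mathbf v^i$. Let $\varepsilon_{ij}$ be the congruence of $\bar Q$ generated by the images of $\mathbf v^i$ and $\mathbf v^j$. It projects to $\mu_i$ and to $\mu_j$. It lies below $\eta_l$ for all $l\ne i,j$, and so $\varepsilon_{ij}\wedge\eta_i=\varepsilon_{ij}\wedge\eta_j=0$.

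Suppose that (a) fails, so that $\eta_i\vee\eta_j=1$ for some $i\ne j$. Then $[1,\varepsilon_{ij}]=0$, and hence $[1,\mu_i]=0$. For every $l\ne i$, this gives $[1,\varepsilon_{il}]\le\eta_i\wedge\varepsilon_{il}=0$, and hence $[1,\mu_l]=0$. By (H2), for each $l\in X$, every nonzero congruence below $\mu_l$ equals $1$. So each $C_l/\nu_l$ is simple and abelian, and (b) holds. ∎

**Lemma 17.** A subdomain has at most one congruence with a simple abelian quotient. Moreover, let $h_i:C_i\to M$, for $1\le i\le n$, be homomorphisms from subdomains onto a simple abelian algebra. Every subdirect $R\le\prod C_i$ that they map onto $M^n$ is full.

*Proof.* Suppose that $\rho\ne\rho'$ are two such congruences of $C$. By Lemma 8, $C$ maps onto $C/\rho\times C/\rho'$. The relation $\rho'$ therefore maps onto $(C/\rho)^2$, which contradicts (H3).

The second statement is trivial for $n=1$, and it is (H3) for $n=2$. Let $n\ge3$. By induction, all proper projections of $R$ are full. Let $Q\le C_1\times M^{n-1}$ be the image of $R$ under $h_2,\dots,h_n$.

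If $Q$ is not full, then by Lemma 8 its last coordinate is a function of the others. Fixing the middle coordinates gives a homomorphism $h':C_1\to M$ such that $(h_1,h')$ is onto $M^2$. This contradicts the first statement, so $Q$ is full.

For each $a\in C_1$, the fiber of $R$ over $a$ is therefore subdirect and maps onto $M^{n-1}$. By induction it is full. ∎

**Proposition 18.** The existence of a witness $S$ with $f(S+t)=\infty$ can be decided in polynomial time.

*Proof.* Fix a feasible set $J$. Let $U$ consist of the features $i\notin J$ such that $C_i^J$ contains $v_i$ and has a homomorphism $h_i$ onto a simple abelian algebra $M_i$. By Lemma 17, $h_i$ is unique up to isomorphism. Let $T$ be the image of $R^J$ in $\prod_{i\in U}M_i$, and let $T_Y$ be its projection onto $Y\subseteq U$. Call $Y$ *bad* if $(h_i(v_i))_{i\in Y}\notin T_Y$.

> **Algorithm 1.** For each $J\not\ni t$ with $|J|\le k+|D|$ and $f(J)\le\vartheta$: accept if $J+t$ is infeasible, or if $t$ lies in a minimal bad set. Reject if no $J$ leads to acceptance.

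*A matroid.* By Lemma 8, for $i\notin Y$, either the coordinates in $Y$ determine coordinate $i$ on $T$, or $T_{Y+i}=T_Y\times M_i$. Determination is a closure operator, and we check that it has the exchange property. Let $i$ be determined by $Y+j$ but not by $Y$. If $j$ were not determined by $Y+i$, we would have $|T_{Y+i+j}|=|T_Y||M_i||M_j|>|T_{Y+j}|$, which is impossible.

We thus have a matroid on $U$, with rank function $r$. Its independent sets are the sets $Y$ for which $T_Y$ is full.

Every minimal bad set $Y$ is a circuit. Indeed, $Y$ is dependent. Suppose that some $Y-i$ were dependent too, with $j$ determined by $Y-i-j$. Some tuple of $T$ agrees with $h(\mathbf v)$ on $Y-j$, and some tuple agrees with it on $Y-i$. These two tuples coincide at $j$, so the first agrees with $h(\mathbf v)$ on $Y$, a contradiction.

*Soundness.* If $J+t$ is infeasible, then $J$ is a witness. Otherwise, let $Y\ni t$ be a minimal bad set, so that $J\cup Y$ is infeasible. Fixing all coordinates of the circuit $Y$ except $i$ and $j$ leaves the graph of an isomorphism $M_i\to M_j$. Since $Y-t$ is independent, Lemma 17 shows that the projection of $R^J$ onto $Y-t$ is full. Hence $S=J\cup(Y-t)$ is feasible. By (S3), $f(J+i)=f(J)$ for each $i\in Y$. Lemma 15 now gives $f(S)=f(J)\le\vartheta$.

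*Completeness.* Given a witness $S$ with $f(S+t)=\infty$, choose a minimal infeasible set $X\subseteq S+t$. It contains $t$. Start with $J=\emptyset$. As long as $|X\setminus J|\ge k$, apply Lemma 16 to the projection of $R^J$ onto $X\setminus J$. In case (a), move a feature other than $t$ from $X\setminus J$ into $J$. Each move shrinks $C_t^J$, so there are fewer than $|D|$ moves.

If the process ends with $|X\setminus J|<k$, then the algorithm tries $X-t$ and accepts. If it ends in case (b), then $X\setminus J$ is bad. Its proper subsets are feasible under $J$, so it is a minimal bad set containing $t$.

*Running time.* Badness is a feasibility test. So is determination, using two copies of the model. Hence $r$ can be evaluated in polynomial time. Add a new element $p$ to $U$, and put
$$r'(Y)=r(Y\cap U)+\beta(Y),$$
where $\beta(Y)=1$ if $p\in Y$ or $Y\cap U$ is bad, and $\beta(Y)=0$ otherwise. We check that $r'$ is a matroid rank function.

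It is monotone and vanishes on $\emptyset$. It grows by at most 1 per element, since a feature whose addition makes a set bad is determined by that set.

Submodularity could fail only for sets $Y,Y'\subseteq U$ that are not bad, whose union is bad, and for which $r(Y)+r(Y')=r(Y\cup Y')+r(Y\cap Y')$. Extend a basis of $Y\cap Y'$ to bases of $Y$ and of $Y'$. By the rank equation their union is independent, so some tuple of $T$ agrees with $h(\mathbf v)$ on it. As $Y$ and $Y'$ are not bad, this tuple agrees with $h(\mathbf v)$ on both. So $Y\cup Y'$ is not bad after all.

The circuits of $r'$ through $p$ are the sets $Y+p$ with $Y$ minimal bad. The algorithm therefore asks whether $p$ and $t$ lie in the same connected component of a matroid. This can be read off the fundamental circuits of one basis [26, Chapter 4]. ∎

*Example 3.* In Example 1, with $J=\emptyset$, the components of the extended matroid are $\{p,1,2,3,4\}$ and $\{5,6\}$.

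### 4.2 Relevancy through Finite Costs

Put $g(S)=f(S)-f(\emptyset)$, and write $g_J$ for the same quantity under $J$. A feasible set $S$ is *tight* if $g(S-i)<g(S)$ for all $i\in S$. Every feasible set has a tight subset with the same value. By Lemma 15, subsets of tight sets are tight. If $S$ is tight and $J\subseteq S$, then $S\setminus J$ is tight under $J$.

A feature $i$ is *active* if $\{i\}$ is tight. In that case $v_i$ is costly in $C_i$, as one sees by minimizing $F$ over the other features. Two active features *interact* if $g(i,j)\ne g(i)+g(j)$.

**Lemma 19.** Let $K$ be a set of active features whose interaction graph is connected. Then $C_j^{\{i\}}\subsetneq C_j$ for all distinct $i,j\in K$.

*Proof.* Let $i$ and $j$ interact. Let $G(x_i,x_j)$ be the minimum of $F$ over the other features. The components of its feasible set induce congruences $\rho_i,\rho_j$ with $C_i/\rho_i\cong C_j/\rho_j$. We claim that these are ports of $(C_i,v_i)$ and $(C_j,v_j)$.

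If $v_i$ and $v_j$ lie in different components, both are of type (b). If they lie in one component, and this component contains no minimizer of $G$, both are of type (a). In the remaining case, $v_i$ and $v_j$ are costly within their common component. Then $(v_i,v_j)$ is feasible by (S2), and Lemma 12(ii) gives $g(i,j)=g(i)+g(j)$, a contradiction.

By (S4), there are largest ports $\tau_i\ge\rho_i$ and $\tau_j\ge\rho_j$. Under the isomorphism, $\tau_i$ corresponds to a congruence $\tau'$ of $C_j$ with the same quotient. If $v_i$ and $v_j$ have different images in this quotient, then $\tau'$ is a port of type (b). If they have the same image, then $\tau'$ is a port for the same reason as $\tau_i$. So $\tau'\le\tau_j$, and by symmetry $\tau'=\tau_j$.

On feasible points, $x_i/\tau_i$ and $x_j/\tau_j$ therefore determine each other. By connectivity, this holds for all $i,j\in K$. Pinning $i$ thus confines $x_j$ to one block of $\tau_j$, and $\tau_j\ne1$. ∎

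The next two lemmas show that pairwise interactions account for all interactions between tight sets.

**Lemma 20.** Let $i,j,l$ be distinct features, with $\{i,l\}$ tight and $j$ active. If $j$ interacts with neither $i$ nor $l$, then $g(i,l,j)=g(i,l)+g(j)$.

*Proof.* Minimize over all other features, and let $R$ be the resulting ternary feasible set.

We first make the projections of $R$ onto $\{i,j\}$ and $\{l,j\}$ linked. If the first is not linked, restrict $F$ to the component of $(v_i,v_j)$. This amounts to pinning the additional variable $x_j/\rho_j$, where $\rho_j$ is the congruence induced by the components. By Lemma 12(ii), the minimum on this component is $f(i)+f(j)-f(i,j)=f(\emptyset)$. By Lemma 15, $f(l)$ is unchanged, because $\{l,j\}$ is feasible. Sets containing $i$ or $j$ are unaffected. So $f$ is unchanged, while $C_j$ has shrunk. Repeating this for both projections makes them linked.

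Let $\eta_i,\eta_l,\eta_j$ be the projection kernels of $R$. We have
$$[1,1]=[\eta_j\vee\eta_i,\ \eta_j\vee\eta_l]\le\eta_j\vee(\eta_i\wedge\eta_l).$$
The right-hand side thus defines an abelian quotient of $C_j$, which is trivial by (S3). So $R$ is linked as a relation between $B$ and $C_j$, where $B$ is its projection onto $\{i,l\}$. If $(v_i,v_l,v_j)\in R$, the statement now follows from Lemma 12(ii).

Suppose that $(v_i,v_l,v_j)\notin R$. Let $T\le B\times C_j$ be the shortening of $R$ at this pair. It contains a path
$$(v_i,v_l),\quad q,\quad (p_i,p_l),\quad v_j .$$
By Lemma 12(i), we may assume that $q$ is the $j$-th entry of a minimizer of $F$. Put $T'=\{(x,y):(x,v_l,y)\in T\}$. This relation omits $(v_i,v_j)$. We show that $v_i$ and $v_j$ are costly elements of one component of $T'$, which contradicts (S2).

Let $W$ be the projection of $T$ onto $\{l,j\}$. It contains $\{v_l,p_l\}\times\{q,v_j\}$, where $(v_l,v_j)\in W$ because $\{l,j\}$ is feasible. Relate $(z,y)$ to $(z,y')$ if $(x,z,y),(x,z,y')\in T$ for some $x$. The transitive closure $\gamma$ of this relation is a congruence of $W$, and $(p_l,q)\,\gamma\,(p_l,v_j)$. The shifting property, applied with the two projection kernels of $W$, gives $(v_l,q)\,\gamma\,(v_l,v_j)$. So $v_i$, $q$ and $v_j$ lie in one component of $T'$. Since this component contains $q$, and $j$ is active, $v_j$ is costly in it.

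Finally, let $u(x,z)=\min_yF(x,z,y)-f(\emptyset)$, which is a cost on $B$. Define
$$G(z,y)=\min\{u(x,z):(x,z,y)\in T\}.$$
Its feasible set $W$ is linked. Lemma 12(i), applied to $T$ and $u$, gives $G(*,q)=0$. Lemma 12(ii) then gives
$$G(v_l,q)=G(v_l,*)=g(l)<g(i,l)=u(v_i,v_l).$$
So $q$ has a neighbor $x$ in $T'$ with $u(x,v_l)<u(v_i,v_l)$. Hence $v_i$ is also costly in the component. ∎

**Lemma 21.** Let $S,S'$ be disjoint tight sets, with no interaction between them. Then $g(S\cup S')=g(S)+g(S')$, and $S\cup S'$ is tight.

*Proof.* We prove the equation for all models, by induction on $|S|+|S'|$. It is immediate if one set is empty or both are singletons. Otherwise, assume that $|S|\ge2$ and choose $l\in S$.

By induction, $g_{\{l\}}(S'')=g(S'')$ for all $S''\subseteq S'$. So $S'$, like $S-l$, is tight under $\{l\}$. By Lemma 20, these two sets do not interact under $\{l\}$. The induction hypothesis, applied under $\{l\}$, gives the equation. Tightness follows by applying the equation to subsets of $S$ and $S'$. ∎

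**Proposition 22.** The existence of a witness $S$ with $f(S+t)<\infty$ can be decided in polynomial time.

*Proof.* For a feasible $J$, let $V(J,K)$ be the set of finite values $g_J(S)$ with $S\subseteq K$. It has polynomially many elements, and each is attained by a set that is tight under $J$.

Let $K_1,\dots,K_s$ be the components of the interaction graph under $J$, taken on the features of $K$ that are active under $J$. By Lemma 21, $V(J,K)$ is the sumset $V(J,K_1)+\dots+V(J,K_s)$. For each component $K'$ we have
$$V(J,K')=\{0\}\cup\bigcup_{i\in K'}\big(g_J(i)+V(J+i,K'-i)\big).$$
By Lemma 19, each recursive call shrinks the subdomain of every feature passed to it. An active feature has at least two possible values, so the recursion has depth at most $|D|$. Hence $V(J,K)$ can be computed with $m^{O(|D|)}$ calls.

> **Algorithm 2.** For each feasible $J\not\ni t$ with $|J|\le|D|$ under which $t$ is active: let $K$ consist of the other features that, under $J$, are active and do not interact with $t$. Accept if some $c\in V(J,K)$ satisfies $f(J)+c\le\vartheta<f(J+t)+c$. Reject if no $J$ leads to acceptance.

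*Soundness.* Suppose that the algorithm accepts. Choose $S'\subseteq K$, tight under $J$, with $g_J(S')=c$, and put $S=J\cup S'$. Then $f(S)=f(J)+c$, and Lemma 21 gives $f(S+t)=f(J+t)+c$. So $S$ is a witness.

*Completeness.* Let $S$ be a subset-minimal witness with $S+t$ feasible. By Lemma 15, $S$ is tight, and $t$ is active under every subset of $S$. Start with $J=\emptyset$. As long as some feature of $S\setminus J$ interacts with $t$ under $J$, add it to $J$. By Lemma 19, each step shrinks $C_t^J$, so $|J|\le|D|$ at the end. Then $S\setminus J\subseteq K$, and by Lemma 21 the value $c=g_J(S\setminus J)$ leads to acceptance. ∎

*Example 4.* In Example 2, take $t=3$ and $J=\emptyset$. Then $K=\{1,2\}$ and $V(J,K)=\{0,2\}$. The algorithm accepts for $\vartheta=2$, with $c=2$.

Propositions 18 and 22 prove part 3 of Theorem 3, which completes its proof.

## 5 Results for Concrete Families

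**Score-based classifiers.** Sums of finite-valued local functions include additive tree ensembles of bounded depth and Markov networks, in both cases with bounded integer scores.

**Corollary 23.** Let $\Gamma$ consist of equality, the constants, and finite-valued functions. If each of these functions is a sum of unary functions, then $\mathrm{FRP}(\Gamma)$ is in P. Otherwise it is NP-complete if $\Gamma$ is Taylor, and $\Sigma_2^P$-complete if it is not.

*Proof.* If some function is not a sum of unary functions, then fixing all but two of its arguments suitably gives a violation of (S1).

Otherwise, every definable function over $D$ is a sum of unary functions and equalities. So (S1) holds, and every conservative majority operation preserves the relations $\mathrm{Opt}(G)$, which makes $\Gamma$ Taylor. The algebra $\mathbf A$ has all idempotent operations. Its only nontrivial subdomain is $D$, which is simple and not abelian, and its linked subdirect binary relations are full. The other conditions follow. ∎

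In particular, relevancy is NP-complete for every submodular language that contains a function which is not a sum of unary functions. For these languages, one AXp can be found in polynomial time [9].

**Group constraints.** For a finite group $G$, there is a finite language $\Gamma_G$ of relations whose polymorphisms are the term operations of $(G;xy^{-1}z)$ [1]. Its satisfiable models define exactly the cosets of subgroups of powers of $G$. For $G=\mathbb Z_n$, one can take $x+y=z$ together with equality and the constants.

**Corollary 24.** Let $G$ be a nontrivial finite group. Then $\mathrm{FRP}(\Gamma_G)$ is in P if $G$ has prime order, or is nonabelian of order $pq$ for primes $p,q$. Otherwise it is NP-complete.

*Proof.* The Mal'tsev operation $xy^{-1}z$ makes $\Gamma_G$ Taylor and $\mathbf A$ modular. The subdomains are the cosets of subgroups. Their congruences and commutators are given by normal subgroups and group commutators.

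An abelian subgroup of composite order violates (H2). If there is no such subgroup, then $|G|$ is squarefree, since groups of order $p^2$ are abelian. By Hölder's theorem, $G$ is then a semidirect product of two cyclic groups, each trivial or of prime order. This leaves the groups listed.

These groups satisfy (H2), because the only proper nontrivial normal subgroup of a nonabelian group of order $pq$ is not central. For (H3), note that each nontrivial subgroup has a unique maximal normal subgroup. By Goursat's lemma, a subdirect relation that is not full induces an isomorphism between nontrivial quotients. Its image in $M^2$ is therefore the graph of a bijection, and not all of $M^2$. ∎

**Binary weights.** If some subdomain has a costly element and weights are written in binary, then Subset Sum reduces to relevancy by Lemma 10. If no subdomain has one, fixing arguments one at a time shows that every cost function is constant on its feasible set, so weights play no role. Unary weights are thus the setting in which nontrivial costs can be tractable.

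**Auxiliary variables.** The upper bounds hold in particular for models without auxiliary variables. The lower bounds transfer to such models if features may take one additional value at which every term is infinite. It suffices to turn each auxiliary variable into a feature with that value, since no witness can pin such a feature. The reduction of Proposition 11, as used in Corollary 23, needs no auxiliary variables other than constants.

## 6 Related Work

Relevancy for individual families of classifiers is studied in [7,19,20,21]. The witness characterization (1) and the monotone formula in Proposition 7 come from [19]. Classifications by languages are known for the task of finding one explanation, for threshold classifiers [9] and for multivariate decision trees [8].

Relevancy in logic-based abduction is $\Sigma_2^P$-complete in general [13]. Over Boolean languages, the existence of explanations is classified in [25], and relevancy is classified almost completely in [27]. These problems differ from FRP, since their explanations must also be consistent with the theory.

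For hard constraints, FRP is close to minimal inference. Indeed, $t$ is relevant iff it belongs to a subset-minimal set of coordinates on which some solution differs from $\mathbf v$. Minimal inference is classified for Boolean languages [12] and for conservative languages [29], with respect to an order on the domain that is fixed in advance. Its single-literal version is polynomial for Boolean affine formulas [11]. We regard the Boolean hard-constraint case of Theorem 3 as essentially known from this line of work.

Bova, Chen and Valeriote [4] derive hardness from non-modularity for the comparison of primitive positive formulas. Proposition 7 uses their idea of an equivalence relation controlled by a further variable, and reduces the control to a single feature. The identities in its proof are an instance of the modularity test of [10]. Formula comparison is polynomial for all modular languages [2,4], whereas Proposition 9 and Corollary 24 show that relevancy divides this class further. The rectangularity argument in Lemma 16 is due to [22], and the difference map in Proposition 9 is a standard construction [14].

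## 7 Conclusions

This paper classifies feature relevancy for all finite valued constraint languages with constants and equality. Every such problem is in P, NP-complete or $\Sigma_2^P$-complete. In the polynomial cases, a bounded number of pins reduces the question either to connectivity in a matroid or to adding up independent costs.

Two questions remain open. The first is to classify models that have no auxiliary variables, without enlarging the domain. The second is the complexity of recognizing layered languages. Conditions (H1)–(H3) are finite checks, but no decision procedure is given here for (S1)–(S4).

## References

1. Aichinger, E., Mayr, P., McKenzie, R.: On the number of finite algebraic structures. J. Eur. Math. Soc. 16 (2014)
2. Barto, L.: Finitely related algebras in congruence modular varieties have few subpowers. J. Eur. Math. Soc. 20 (2018)
3. Barto, L., Kozik, M.: Absorbing subalgebras, cyclic terms, and the constraint satisfaction problem. Log. Methods Comput. Sci. 8 (2012)
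4. Bova, S., Chen, H., Valeriote, M.: Generic expression hardness results for primitive positive formula comparison. Inf. Comput. 222 (2013)
5. Bulatov, A.: A dichotomy theorem for nonuniform CSPs. In: FOCS (2017)
6. Bulatov, A., Jeavons, P.: Algebraic structures in combinatorial problems. Tech. Rep. MATH-AL-4-2001, TU Dresden (2001)
7. Capdevielle, T., Cifuentes, S.: Feature relevancy, necessity and usefulness: complexity and algorithms. arXiv:2505.09640 (2025)
8. Carbonnel, C., Cooper, M.C., Marques-Silva, J.: Tractable explaining of multivariate decision trees. In: KR (2023)
9. Cooper, M.C., Marques-Silva, J.: On the tractability of explaining decisions of classifiers. In: CP (2021)
10. Dent, T., Kearnes, K., Szendrei, Á.: An easy test for congruence modularity. Algebra Universalis 67 (2012)
11. Durand, A., Hermann, M.: The inference problem for propositional circumscription of affine formulas is coNP-complete. In: STACS (2003)
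12. Durand, A., Hermann, M., Nordh, G.: Trichotomies in the complexity of minimal inference. Theory Comput. Syst. 50 (2012)
13. Eiter, T., Gottlob, G.: The complexity of logic-based abduction. J. ACM 42 (1995)
14. Freese, R., McKenzie, R.: Commutator Theory for Congruence Modular Varieties. Cambridge University Press (1987)
15. Garey, M.R., Johnson, D.S.: Computers and Intractability. Freeman (1979)
16. Geiger, D.: Closed systems of functions and predicates. Pacific J. Math. 27 (1968)
17. Gumm, H.P.: Geometrical methods in congruence modular algebras. Mem. Amer. Math. Soc. 45 (1983)
18. Håstad, J.: Some optimal inapproximability results. J. ACM 48 (2001)
19. Huang, X., Cooper, M.C., Morgado, A., Planes, J., Marques-Silva, J.: Feature necessity & relevancy in ML classifier explanations. In: TACAS (2023)
20. Huang, X., Izza, Y., Ignatiev, A., Marques-Silva, J.: On efficiently explaining graph-based classifiers. In: KR (2021)
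21. Huang, X., Izza, Y., Marques-Silva, J.: Solving explainability queries with quantification: the case of feature relevancy. In: AAAI (2023)
22. Kearnes, K., Szendrei, Á.: Clones of algebras with parallelogram terms. Int. J. Algebra Comput. 22 (2012)
23. Kolmogorov, V., Krokhin, A., Rolínek, M.: The complexity of general-valued CSPs. SIAM J. Comput. 46 (2017)
24. Kozik, M., Ochremiak, J.: Algebraic properties of valued constraint satisfaction problem. In: ICALP (2015)
25. Nordh, G., Zanuttini, B.: What makes propositional abduction tractable. Artif. Intell. 172 (2008)
26. Oxley, J.: Matroid Theory, 2nd edn. Oxford University Press (2011)
27. Schmidt, J., Maizia, M., Lagerkvist, V., Fichte, J.K.: Complexity of faceted explanations in propositional abduction. In: ICLP (2025), arXiv:2507.14962
28. Thapper, J., Živný, S.: The power of Sherali-Adams relaxations for general-valued CSPs. SIAM J. Comput. 46 (2017)
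29. Wrona, M.: The complexity of minimal inference problem for conservative constraint languages. ACM Trans. Comput. Log. 20 (2019)
30. Zhuk, D.: A proof of the CSP dichotomy conjecture. J. ACM 67 (2020)
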